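\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ltl}{\mathsf{LTL}}
\newcommand{\calc}{2_{\ltl}}
\newcommand{\pcalc}{2_{\ltl^{\mathsf P}}}
\newcommand{\nx}{{\circ}}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\qh}{q_{\mathrm{halt}}}
\newcommand{\qs}{q{\cdot}\sigma}
\newcommand{\pos}[1]{\langle #1\rangle}

\title{The limits of cut elimination in linear time:\\
Cut-free provability for temporal 2-sequents is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\small\noindent{\sc Abstract:}
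Martini, Masini and Zorzi gave a 2-sequent calculus for until-free linear
temporal logic, and observed that its induction rule obstructs cut
elimination. We prove that it is undecidable whether a theorem has a
cut-free proof in this calculus, although the logic is decidable. For every
fixed $r$, the problem stays undecidable if cuts are allowed on subformulas
of the conclusion and on all formulas of degree at most $r$. Two cuts of
degree $r+1$ give a non-computable speed-up over such proofs, even for
theorems that have cut-free proofs. On the other hand, one unrestricted cut
always suffices. Undecidability for cuts of bounded degree extends to the
calculus with past operators.
\end{quotation}

{\small\noindent{\it Mathematics Subject Classification (2020)}:
03F05, 03F20, 03B44, 03D35.\\
{\it Keywords}: 2-sequents, cut elimination, temporal logic, induction,
undecidability.}

\tableofcontents

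\section{Introduction}

When a sequent calculus does not admit cut elimination, one may still hope to
recognise the proofs whose cuts can be removed, and to bound the cost of
removing them. For a decidable propositional logic this seems a modest
request. The subformula property leaves finitely many formulas to consider,
and in an ordinary Gentzen calculus with the structural rules this makes
cut-free proof search finite. In a calculus of 2-sequents~\cite{Mas92,MMZ},
however, a formula carries a \emph{position}, which behaves like a first-order
term, and one subformula may occur at infinitely many positions.

Martini, Masini and Zorzi~\cite{MMZ} prove cut elimination for their 2-sequent
calculi for five modal logics between $\mathsf K$ and $\mathsf{S4}$. They then
give a calculus $\calc$ for the until-free fragment of linear temporal logic,
with an induction rule modelled on that of arithmetic. They exhibit a proof on
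which their elimination procedure fails, and state that the example
generalises to non-eliminable cuts of unbounded rank~\cite[Section~5.7]{MMZ}.
This leaves room for an effective description of the cut-free theorems, or for
a computable bound on their cut-free proofs.

We show that neither exists. From a number $r$ and a counter machine $M$ we
compute a theorem $F$ of $\ltl$, together with a short proof containing two
cuts of degree $r+1$. If $M$ halts, $F$ also has a proof with no cut and no
induction. If $M$ does not halt, every proof of $F$ contains a cut whose
formula has degree greater than $r$ and is not a subformula of $F$. Hence
cut-free provability in $\calc$ is $\Sigma^0_1$-complete, and so is
provability with cuts on subformulas, with cuts of degree at most $r$, or with
both. Even when the cuts of a proof can be eliminated, no computable function
bounds the cost. For comparison, $\ltl$ is decidable in polynomial
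space~\cite{SC}, and the cost of cut elimination in first-order logic is a
tower of exponentials~\cite{Ore,Sta}. The result is sharp in the number of
cuts, since every provable sequent has a proof with at most one unrestricted
cut.

In first-order theories the need for non-analytic induction formulas is well
understood~\cite{HW}, and undecidability results are known for restricted
forms of inductive proof~\cite{EH}. There the underlying logic is already
undecidable. For $\ltl$, complete cut-free calculi are obtained by replacing
induction with infinitary rules~\cite{BM}, annotations~\cite{BL}, or cyclic
proofs, recently in the related format of linear nested sequents~\cite{LZ}.
Our results concern the explicit induction rule, and do not apply to those
systems. We know of no earlier undecidability result for cut-free provability
in a finitary calculus for propositional $\ltl$.

The closest techniques come from two-dimensional modal logic. Hampson, Kikot
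and Kurucz~\cite[Proposition~3]{HKK} recover an exact run of a counter machine
from two faulty runs, one too small and one too large, and we borrow this
idea. We also lay out a computation backwards, as Hampson and Kurucz do
in~\cite{HK}. The logics of those papers have a separate modality for each
dimension. In $\calc$ the operator $\Box$ moves in both components of a
position at once, and cannot in general carry the truth value of a formula
along just one of them. Our encoding therefore stores numbers in the only kind
of data that $\Box$ directly transports, namely upper bounds on the instant
from which a formula holds forever.

Section~\ref{sec:prel} recalls the calculus. Section~\ref{sec:sem} gives a
semantics in which induction can be controlled one formula at a time.
Section~\ref{sec:enc} contains the reduction, and Section~\ref{sec:limits} its
consequences, including an undecidable bimodal logic with a short
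axiomatisation. Section~\ref{sec:past} treats the past operators.

\section{Preliminary Notions}\label{sec:prel}

\subsection{The calculus $\calc$}

Formulas are built from atoms by $\neg,\land,\lor,\to,\nx,\Box,\Diamond$, all
primitive as in~\cite{MMZ}. Both $\to$ and $\land$ associate to the right. The
\emph{degree} $\deg(A)$ is the height of the syntax tree of $A$, atoms having
degree $0$. A formula of degree at most $r$ thus contains at most $2^r$ atoms.
We write $|A|$ for the length of $A$.

A \emph{position} is a pair $\pos{n,S}$, with $n\in\NN$ and $S$ a finite
subset of a fixed denumerable set of \emph{tokens}. We put
$\pos{n,S}\oplus\pos{m,T}=\pos{n+m,S\cup T}$, and abbreviate
$\pos{n,\varnothing}$ by $n$ and $\pos{0,\{x\}}$ by $x$. In a sequent
$\Gamma\vdash\Delta$, both sides are finite sequences of expressions $A^s$,
with $A$ a formula and $s$ a position.

The calculus has the axioms $A^s\vdash A^s$, the rules of weakening,
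contraction, exchange and cut, and the classical propositional rules, which
leave positions unchanged. Its temporal rules are in Figure~\ref{fig:rules}.
The formula $A$ in IND is the \emph{induction formula}. By a proof of a
formula $A$ we mean a proof of $\vdash A^0$; the provable formulas are the
theorems of $\ltl$~\cite[Section~5]{MMZ}.

\begin{figure}[ht]
\[
\frac{\Gamma,A^{s\oplus t}\vdash\Delta}{\Gamma,\Box A^s\vdash\Delta}\;\Box{\vdash}
\qquad\qquad
\frac{\Gamma\vdash A^{s\oplus x},\Delta}{\Gamma\vdash\Box A^s,\Delta}\;{\vdash}\Box
\]
\[
\frac{\Gamma,A^{s\oplus x}\vdash\Delta}{\Gamma,\Diamond A^s\vdash\Delta}\;\Diamond{\vdash}
\qquad\qquad
\frac{\Gamma\vdash A^{s\oplus t},\Delta}{\Gamma\vdash\Diamond A^s,\Delta}\;{\vdash}\Diamond
\]
\[
\frac{\Gamma,A^{s\oplus 1}\vdash\Delta}{\Gamma,\nx A^s\vdash\Delta}\;\nx{\vdash}
\qquad\qquad
\frac{\Gamma\vdash A^{s\oplus 1},\Delta}{\Gamma\vdash\nx A^s,\Delta}\;{\vdash}\nx
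\]
\[
\frac{\Gamma,A^{s\oplus x}\vdash A^{s\oplus x\oplus1},\Delta}
     {\Gamma,A^s\vdash A^{s\oplus t},\Delta}\;\mathrm{IND}
\]
\caption{Temporal rules of $\calc$. In ${\vdash}\Box$, $\Diamond{\vdash}$ and
IND, the \emph{eigentoken} $x$ does not occur in $s,\Gamma,\Delta$.}
\label{fig:rules}
\end{figure}

\begin{definition}
A proof is \emph{pure} if it uses neither cut nor IND. Given $r\in\NN$ and a
formula $A$ to be proved, a formula is \emph{$r$-simple} if it is a subformula
of $A$ or has degree at most $r$. Positions are disregarded here.
\end{definition}

Every formula in a proof is a subformula of a formula in the end sequent or of
a cut formula, by inspection of the rules. Since $r$-simple formulas are
closed under subformulas, we have the following.

\begin{lemma}\label{lem:simple}
If all cut formulas in a proof of $A$ are $r$-simple, then so are all formulas
in that proof, including the induction formulas.
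\end{lemma}

\subsection{Counter machines}

The \emph{sign} of an integer is $+$ if it is positive, and $-$ otherwise. A
\emph{machine} $M$ has a finite set of states, with an initial state $q_0$ and
a halting state $\qh$. For every state $q\ne\qh$ it specifies
\begin{itemize}
\item a counter $j(q)\in\{1,2\}$ to be tested;
\item an update $\delta(q)\in\{-1,0,1\}^2$;
\item for each sign $\sigma$, a state $\qs$ different from $q$.
\end{itemize}
The \emph{run} $(q_n,c(n))$ starts from $q_0$ with $c(0)=(0,0)$. If
$q_n=q\ne\qh$ and $\sigma$ is the sign of $c_{j(q)}(n)$, then $q_{n+1}=\qs$
and $c(n+1)=c(n)+\delta(q)$. The machine \emph{halts} if the run reaches
$\qh$.

Halting is $\Sigma^0_1$-complete, as it is for Minsky's two-counter machines
started with empty counters~\cite{Min}. Indeed, a conditional decrement splits
into a test and an update, and the condition $\qs\ne q$ is obtained by
alternating between two copies of the non-halting states.

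\section{Semantics without induction}\label{sec:sem}

\subsection{Frames}

\begin{definition}\label{def:frame}
A \emph{frame} is a nonempty preordered set $(W,\le)$ with a map $f:W\to W$
such that
\begin{enumerate}
\item[(F1)] $w\le f(w)$;
\item[(F2)] if $w\le v$, then $f(w)\le f(v)$;
\item[(F3)] if $f(w)\le v$, then $v=f(u)$ for some $u\ge w$.
\end{enumerate}
It is \emph{directed} if any two points have a common upper bound.
\end{definition}

These three conditions also hold for every iterate $f^n$. A \emph{model} adds
to a frame a set $\nu(w)$ of true atoms at each point. The operators $\Box$
and $\Diamond$ quantify over the points $v\ge w$, and $\nx A$ holds at $w$ iff
$A$ holds at $f(w)$.

The positions themselves form a directed frame $\mathcal P$, with least point
$0$. Here $f(s)=s\oplus1$, and $\pos{n,S}\le\pos{m,T}$ iff $n\le m$ and
$S\subseteq T$. The points above $s$ are exactly the positions $s\oplus t$.

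Frames need not validate the induction axiom
\[
\Ind(A)\;=\;\bigl(A\land\Box(A\to\nx A)\bigr)\to\Box A .
\]
Call $v$ a \emph{drop} of $A$ if $A$ holds at $v$ and fails at $f(v)$. Then
$\Ind(A)$ holds at $w$ iff either $A\to\Box A$ holds at $w$, or $A$ has a drop
$v\ge w$.

\subsection{Soundness}

Fix a model on a directed frame and a finite set $X$ of tokens. An
\emph{assignment} is a monotone map $\rho$ from the subsets of $X$ to $W$. For
$S\subseteq X$ put $\rho(\pos{n,S})=f^n(\rho(S))$. By (F1) and (F2),
\begin{equation}\label{eq:assign}
\rho(s)\le\rho(s\oplus t),\qquad \rho(s\oplus1)=f(\rho(s)).
\end{equation}
We say that $\rho$ \emph{refutes} $\Gamma\vdash\Delta$ if $A$ holds at
$\rho(s)$ for every $A^s$ in $\Gamma$, and fails at $\rho(s)$ for every $A^s$
in $\Delta$.

\begin{lemma}[eigentoken]\label{lem:eigen}
Suppose $x\in X$ does not occur in $s$, and $v\ge\rho(s)$. There is an
assignment $\rho'$ with $\rho'(s\oplus x)=v$ which agrees with $\rho$ on all
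positions not containing $x$.
\end{lemma}
\begin{proof}
Let $s=\pos{n,S}$. By (F3), $v=f^n(u)$ for some $u\ge\rho(S)$. Take an upper
bound $a$ of $u$ and $\rho(X)$, and put
\[
\rho'(U)=\begin{cases}
\rho(U)&\text{if }x\notin U,\\
u&\text{if }x\in U\subseteq S\cup\{x\},\\
a&\text{otherwise.}
\end{cases}
\]
To check monotonicity, let $U\subseteq V$. If $V$ falls under the first case,
so does $U$. If $V$ falls under the second, then either so does $U$, or
$U\subseteq S$ and $\rho(U)\le u$. Finally, $a$ is above every value of
$\rho'$.
\end{proof}

\begin{proposition}[soundness]\label{prop:sound}
Let $\Pi$ be a proof with tokens in $X$. Consider a model on a directed frame
in which $\Ind(A)$ holds everywhere, for each induction formula $A$ of $\Pi$.
Then no assignment refutes the end sequent of $\Pi$.
\end{proposition}
\begin{proof}
Axioms cannot be refuted. We show that if $\rho$ refutes the conclusion of an
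inference, then some assignment refutes a premise. For the rules without an
eigentoken, including cut, $\rho$ itself does so, by~\eqref{eq:assign}. For
${\vdash}\Box$ choose $v\ge\rho(s)$ where $A$ fails, and for
$\Diamond{\vdash}$ choose $v\ge\rho(s)$ where $A$ holds. For IND, the formula
$A$ holds at $\rho(s)$ and fails at $\rho(s\oplus t)$, so $\Ind(A)$ provides a
drop $v\ge\rho(s)$. In these three cases the assignment $\rho'$ of
Lemma~\ref{lem:eigen} refutes the premise.
\end{proof}

\subsection{Pure proofs are complete}

The next argument is the usual saturation proof of cut-free completeness
(see~\cite{Tak}), with positions in place of terms.

\begin{proposition}[completeness]\label{prop:compl}
If $\Gamma\vdash\Delta$ has no pure proof, then it is refuted in a model on
$\mathcal P$ by the assignment $\rho(S)=\pos{0,S}$.
\end{proposition}
\begin{proof}
We repeatedly enlarge the sequent by the following operations.
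\begin{itemize}
\item For $\Box A^s$ on the left, or $\Diamond A^s$ on the right, and a
position $t$, add $A^{s\oplus t}$ on the same side.
\item For $\Box A^s$ on the right, or $\Diamond A^s$ on the left, add
$A^{s\oplus x}$ on the same side, with $x$ fresh.
\item For $\nx A^s$, add $A^{s\oplus1}$ on the same side.
\item For $(A\land B)^s$ on the left, add $A^s$ and $B^s$ on the left. For
$(A\land B)^s$ on the right, add one of them on the right. Treat
$\neg,\lor,\to$ in the corresponding way.
\end{itemize}
With a suitable choice in the branching cases, each operation preserves the
absence of a pure proof: otherwise the matching logical rule and structural
rules would prove the previous sequent. There are countably many tasks, so we
can perform every task that ever becomes applicable, keeping the sequent
finite at each stage.

Let $\Gamma^*,\Delta^*$ be the unions of the two sides. They are disjoint, by
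the axioms and weakening. Make an atom $p$ true at $s$ iff $p^s\in\Gamma^*$.
By induction on $A$, the closure conditions above give that $A$ holds at $s$
if $A^s\in\Gamma^*$, and fails at $s$ if $A^s\in\Delta^*$. Since $\rho(s)=s$,
this proves the claim.
\end{proof}

As in arithmetic, we can now collect the induction axioms into one cut.

\begin{corollary}[one cut]\label{cor:onecut}
Every sequent provable in $\calc$ has a proof with at most one cut. Every
sequent provable without IND has a pure proof.
\end{corollary}
\begin{proof}
The second claim follows from the two propositions. For the first, let
$A_1,\dots,A_m$, with $m\ge1$, be the induction formulas of a proof of
$\Gamma\vdash\Delta$, and let $J=\bigwedge_i\Box\Ind(A_i)$. In a model on
$\mathcal P$ where $J$ holds at $0$, each $\Ind(A_i)$ holds everywhere. By the
two propositions, $\Gamma,J^0\vdash\Delta$ has a pure proof.

It remains to prove $\vdash J^0$ without cut. The rules $\Box{\vdash}$,
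${\to}{\vdash}$ and $\nx{\vdash}$ give
\[
\Box(A\to\nx A)^x,\ A^{x\oplus y}\vdash A^{x\oplus y\oplus1}.
\]
By IND and ${\vdash}\Box$ we obtain $\Box(A\to\nx A)^x,A^x\vdash\Box A^x$.
Propositional and structural rules give $\vdash\Ind(A)^x$, and hence
$\vdash\Box\Ind(A)^0$. Now use ${\vdash}\land$.
\end{proof}

\section{Machines as temporal formulas}\label{sec:enc}

\subsection{Towards the encoding}

Think of an orbit of $f$ as a row, with $f$ moving to the right. The $n$th
configuration of $M$ will occupy one row, with a \emph{head} in column $-n$.
Each counter is recorded twice, with opposite orientations relative to the
head. For $j\in\{1,2\}$ define the \emph{thresholds}
\[
\theta_{j,+}(n)=-n+1-c_j(n),\qquad \theta_{j,-}(n)=-n+c_j(n).
\]
Let $k$ range over the four pairs $(j,\sigma)$, and put
$d_{j,\pm}(q)=1\pm\delta_j(q)\in\{0,1,2\}$. Directly from the definitions,
\begin{gather}
\theta_k(n+1)=\theta_k(n)-d_k(q_n),\qquad -2n\le\theta_k(n)\le1,
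\label{eq:move}\\
\theta_{j,\sigma}(n)\le-n\quad\Longleftrightarrow\quad
c_j(n)\text{ has sign }\sigma.\label{eq:test}
\end{gather}
Because the head moves left, no threshold ever moves right. Moreover, either
outcome of a test is certified by an \emph{upper} bound on a threshold. It
will therefore suffice to transport statements of the form ``the atom $b_k$
holds from this column on''.

\subsection{The formula $F_{r,M}$}

Fix $r$ and $M$, and let $N=2^{r+1}$. We use an atom for each state, atoms
$b_k$ for the thresholds, $h$ for the head, $z$ for the root, and
\emph{guards} $g_1,\dots,g_N$. The computation takes place where all guards
hold; this will hide it from formulas of degree at most $r$. We abbreviate
\begin{align*}
\vec g\to A&\;=\;g_1\to\cdots\to g_N\to A,\\
\vec g\land A&\;=\;g_1\land\cdots\land g_N\land A,\\
I&\;=\;q_0\land h\land b_{1,-}\land b_{2,-}\land\nx b_{1,+}\land\nx b_{2,+}.
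\end{align*}
The \emph{clauses} are the following formulas, for all $1\le l\le N$, all $k$
and $\sigma$, and all states $q$, with $q\ne\qh$ in (C4) and (C5).
\begin{enumerate}
\item[(C1)] $\vec g\to\nx g_l$ \ and \ $\nx g_1\to\cdots\to\nx g_N\to g_l$.
\item[(C2)] $\vec g\to z\to\nx z$, \ $\vec g\to b_k\to\nx b_k$, \
$\vec g\to q\to\nx q$, \ $\vec g\to\nx q\to q$.
\item[(C3)] $\vec g\to z\to\Diamond(\vec g\land I)$.
\item[(C4)] $\vec g\to q\to\nx h\to\nx b_{j(q),\sigma}\to
\Diamond(\vec g\land\qs\land h)$.
\item[(C5)] $\neg\bigl(\vec g\land q\land\nx^{d_k(q)}b_k\land
\Diamond(\vec g\land\qs\land\neg b_k)\bigr)$.
\item[(C6)] $\vec g\to\neg\qh$.
\end{enumerate}
Here $\nx^d$ stands for $d$ copies of $\nx$. List the clauses as
$C_1,\dots,C_m$, and define
\[
F=F_{r,M}\;=\;\Box C_1\to\cdots\to\Box C_m\to\vec g\to z\to\Box g_1 .
\]
This is a theorem of $\ltl$ for a reason unrelated to $M$.

\begin{lemma}[short proof]\label{lem:short}
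The formula $F$ has a proof with one induction and two cuts, all on the same
conjunction of atoms, of degree $r+1$. This proof can be constructed in time
polynomial in $|F|$.
\end{lemma}
\begin{proof}
Let $G$ be the balanced conjunction of the guards, and let $\Gamma$ list the
formulas $\Box(\vec g\to\nx g_l)^0$. The rules $\Box{\vdash}$,
${\to}{\vdash}$, $\nx{\vdash}$ and structural rules give
$\Gamma,g_1^x,\dots,g_N^x\vdash g_l^{x\oplus1}$ for each $l$. The conjunction
rules and contraction then give $\Gamma,G^x\vdash G^{x\oplus1}$, and IND gives
$\Gamma,G^0\vdash G^y$. Cut with the pure proofs of
$g_1^0,\dots,g_N^0\vdash G^0$ and $G^y\vdash g_1^y$. Conclude by
${\vdash}\Box$, structural rules and ${\vdash}{\to}$.
\end{proof}

\subsection{When the machine halts}

A row of $\mathcal P$ has a left end, so a computation moving left may run out
of space. Clause (C3) solves this problem by starting a computation in every
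column of the root row.

\begin{lemma}\label{lem:halt}
If $M$ halts, then $F$ holds at every point of every model, whether or not its
frame is directed.
\end{lemma}
\begin{proof}
Let $q_H=\qh$, and suppose $F$ fails at $w$. Then the clauses hold at all
points above $w$, and $z$ and the guards hold at $w$. For a point $u$ and
$i\ge-2H$, write $u[i]=f^{2H+i}(u)$.

We first record a consequence of (C1) and (C2). Let $u\ge w$. If the guards
and a state $q$ hold at one point $u[i]$, they hold at all such points. In
that case each $b_k$ also propagates to the right along the row.

For $0\le n\le H$ we construct $u_n\ge w$ such that
\begin{enumerate}
\item[(a)] the guards and $q_n$ hold at $u_n[i]$ for all $i\ge-2H$;
\item[(b)] $h$ holds at $u_n[-n]$;
\item[(c)] $b_k$ holds at $u_n[i]$ for all $k$ and all $i\ge\theta_k(n)$.
\end{enumerate}
All these indices are at least $-2H$, by~\eqref{eq:move}.

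By (C1) and (C2), the guards and $z$ hold at $w[0]$. By (C3), $\vec g\land I$
holds at a point above $w[0]$. By (F3) this point is $u_0[0]$ for some
$u_0\ge w$. Since $\theta_{j,-}(0)=0$ and $\theta_{j,+}(0)=1$, propagation
gives (a)--(c).

Suppose $u_n$ is given and $n<H$. Let $q=q_n$, and let $\sigma$ be the sign of
$c_{j(q)}(n)$, so that $q_{n+1}=\qs$. By (c) and~\eqref{eq:test},
$b_{j(q),\sigma}$ holds at $u_n[-n]$. Thus (C4) applies at $u_n[-n-1]$, and
$\vec g\land q_{n+1}\land h$ holds at some point above it. By (F3) that point
is $u_{n+1}[-n-1]$ for some $u_{n+1}\ge u_n$. This gives (b) and, by
propagation, (a).

For (c), fix $k$ and put $i=\theta_k(n+1)$. Since $i+d_k(q)=\theta_k(n)$, the
guards, $q$ and $\nx^{d_k(q)}b_k$ hold at $u_n[i]$. By (C5), no point above
$u_n[i]$ satisfies $\vec g\land q_{n+1}\land\neg b_k$. But
$u_{n+1}[i]\ge u_n[i]$ by (F2), and the guards and $q_{n+1}$ hold there. So
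$b_k$ holds at $u_{n+1}[i]$, and hence to its right.

Finally, (a) for $n=H$ contradicts (C6).
\end{proof}

\subsection{When the machine does not halt}\label{sec:model}

Define a frame $\mathcal W$ on $(\{\bot\}\cup\NN\cup\{\top\})\times\ZZ$, with
$f(a,i)=(a,i+1)$. We call $\{\bot\}\times\ZZ$ the \emph{root row},
$\NN\times\ZZ$ the \emph{plane}, and $\{\top\}\times\ZZ$ the \emph{top row}.
Put $(a,i)\le(a',i')$ iff
\[
a=\bot,\quad\text{or}\quad a'=\top,\quad\text{or}\quad
a,a'\in\NN,\ a\le a'\text{ and }i\le i'.
\]
This is a directed preorder, and $f$ is an automorphism with $w\le f(w)$. So
(F1)--(F3) hold.

Throughout this subsection assume that $M$ does not halt. Define a model on
$\mathcal W$ by listing the true atoms.
\begin{itemize}
\item On the root row: the guards and $z$.
\item At a point $(n,i)$ of the plane: the guards and $q_n$; also $h$ if
$i=-n$; and $b_k$ if $i\ge\theta_k(n)$.
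\item On the top row: call a finite set of atoms \emph{unguarded} if it omits
some guard. Label the row by unguarded sets, so that every finite sequence of
unguarded sets occurs as a block of consecutive labels. This is possible since
there are countably many such sequences.
\end{itemize}

\begin{lemma}\label{lem:clauses}
Every clause holds everywhere, and $F$ fails on the root row.
\end{lemma}
\begin{proof}
On the top row all clauses hold, since some guard fails at each point. On the
other rows (C1), (C2) and (C6) are immediate. Clause (C3) holds because $z$ is
false on the plane, and $(0,0)$ satisfies $\vec g\land I$ and lies above the
root row. Clauses (C4) and (C5) hold on the root row, where no state is true.

Suppose the antecedents of (C4) hold at $(n,i)$. Then $q=q_n$ and $i=-n-1$,
and $\sigma$ is the sign of $c_{j(q)}(n)$ by~\eqref{eq:test}. The point
$(n+1,-n-1)$ is the required witness.

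For (C5), suppose $q$ and $\nx^{d_k(q)}b_k$ hold at $(n,i)$. Then $q=q_n$ and
$i\ge\theta_k(n+1)$. A point above $(n,i)$ which satisfies the guards and
$\qs$ is a point $(n',i')$ of the plane with $i'\ge i$. Moreover $n'>n$,
because $\qs\ne q$. Thresholds do not increase, so $i'\ge\theta_k(n')$, and
$b_k$ holds there.

Finally, $g_1$ fails somewhere on the top row, so $\Box g_1$ fails everywhere.
Hence $F$ fails on the root row.
\end{proof}

We now show that the model satisfies induction for all $r$-simple formulas.

\begin{lemma}\label{lem:top}
If $A$ takes both truth values on the top row, then $\Ind(A)$ holds
everywhere.
\end{lemma}
\begin{proof}
All points of the top row see the same points, so formulas beginning with
$\Box$ or $\Diamond$ are constant on it. Hence the value of $A$ at a top point
depends only on the block of $\deg(A)+1$ labels starting there. Take a block
making $A$ true and one making it false. Their concatenation occurs on the top
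row, so $A$ has a drop on that row. This drop lies above every point.
\end{proof}

\begin{lemma}[missing guard]\label{lem:guard}
If some guard does not occur in $A$, then $\Ind(A)$ holds everywhere. This
applies in particular when $\deg(A)\le r$.
\end{lemma}
\begin{proof}
Fix a guard $g$. We claim that, for $A$ not containing $g$, the value of $A$
at an arbitrary point $w$ is determined by the block
\[
\nu(w)\setminus\{g\},\ \ \nu(f(w))\setminus\{g\},\ \dots,\
\nu(f^{\deg(A)}(w))\setminus\{g\}.
\]
Every such block occurs on the top row. So the claim for $A$ implies that each
truth value taken by $A$ is also taken on the top row.

We prove the claim by induction on $A$. Atoms, Boolean connectives and $\nx$
are immediate. Consider $\Box B$. If $B$ holds everywhere, so does $\Box B$.
Otherwise $B$ fails on the top row, by the induction hypothesis, and $\Box B$
fails everywhere. Thus $\Box B$ is constant, and dually so is $\Diamond B$.

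It follows that $A$ is either constant, in which case $\Ind(A)$ is trivial, or
covered by Lemma~\ref{lem:top}. The last assertion holds because $2^r<N$.
\end{proof}

\begin{lemma}[subformulas]\label{lem:sub}
For every subformula $A$ of $F$, the formula $\Ind(A)$ holds everywhere.
\end{lemma}
\begin{proof}
A \emph{tail} of a right-associated implication or conjunction is obtained by
deleting some initial members; it is \emph{proper} if at least one is deleted.
Put $R=\vec g\to z\to\Box g_1$, and let $Y$ range over the formulas $I$,
$\qs\land h$ and $\qs\land\neg b_k$.

By Lemma~\ref{lem:guard} we may assume that $A$ contains all the guards. This
excludes formulas with only one atom, the proper subformulas of (C2) and (C6),
and the proper subformulas of $\vec g\land Y$. Four cases remain.

\begin{enumerate}
\item \emph{$A$ is a clause $C$, or $\Box C$, or the conjunction negated in
(C5).} Then $A$ is constant by Lemma~\ref{lem:clauses}.

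\item \emph{$A$ is $R$ or $\Box C_l\to\cdots\to\Box C_m\to R$.} Then $A$ holds
exactly outside the root row. This set is upward closed, so $A\to\Box A$ holds
everywhere.

\item \emph{$A$ is an implication which is a proper tail of $R$ or of a clause
(C1), (C3), (C4).} Each antecedent of $A$ has the form $p$ or $\nx p$, with
$p$ an atom other than $g_1$. So $A$ holds at a top point where two empty
labels begin. Now take the two consecutive labels containing exactly the atoms
demanded by the antecedents. They omit $g_1$, so this block occurs on the top
row. The final consequent fails there. For (C1), it refers to the label which
is empty; in the other cases it is $\Box g_1$ or $\Diamond(\vec g\land Y)$,
which fail throughout the top row. Lemma~\ref{lem:top} applies.

\item \emph{$A$ is $\vec g\land Y$, or $\Diamond(\vec g\land Y)$, or a
conjunction which is a proper tail of the conjunction negated in (C5).} The
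formula $\vec g\land Y$ requires all guards and a state, so it holds only on
the plane. It also requires $h$ or $\neg b_k$, so by~\eqref{eq:move} it holds
only in columns $i\le0$. Hence $\Diamond(\vec g\land Y)$ fails on the top row
and at all points $(n,i)$ of the plane with $i\ge1$. The same is therefore
true of $A$.

If $A$ holds at $w$, then it holds at a point $v\ge w$ of the plane. Indeed,
for $\Diamond(\vec g\land Y)$ take a witness. In the other cases take $v=w$,
noting that the tails in question have a conjunct $\nx^{d}b_k$, which fails on
the root row. Moving right from $v$, we meet a drop of $A$ above $w$.\qedhere
\end{enumerate}
\end{proof}

\section{The limits of cut elimination}\label{sec:limits}

\subsection{Undecidability}

\begin{theorem}\label{thm:main}
For every $r\in\NN$ and every machine $M$, the formula $F_{r,M}$, which is
computable from $r$ and $M$, has the following properties in $\calc$.
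\begin{enumerate}
\item It has a proof of size polynomial in $|F_{r,M}|$, with one induction and
two cuts, all on a formula of degree $r+1$.
\item If $M$ halts, it has a pure proof.
\item If $M$ does not halt, each of its proofs has an induction formula which
is not $r$-simple, and a cut formula which is not $r$-simple.
\end{enumerate}
\end{theorem}
\begin{proof}
Item 1 is Lemma~\ref{lem:short}. Item 2 follows from Lemma~\ref{lem:halt} and
Proposition~\ref{prop:compl}. For item 3, use the model of
Section~\ref{sec:model}. By Lemmas~\ref{lem:guard} and~\ref{lem:sub}, it
satisfies $\Ind(A)$ everywhere for each $r$-simple $A$. By
Lemma~\ref{lem:clauses}, the constant assignment with value $(\bot,0)$ refutes
$\vdash F^0$. Proposition~\ref{prop:sound} gives the claim on induction
formulas, and Lemma~\ref{lem:simple} the claim on cuts.
\end{proof}

Taking one machine which does not halt, we see that every increase in the
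permitted degree of cuts proves new theorems, even when cuts on subformulas
are free. This includes the failure of partial cut elimination stated
in~\cite{MMZ}. Letting the machine vary gives more.

\begin{corollary}[undecidability]\label{cor:undec}
Fix $r\in\NN$. For each of the following restrictions, the set of formulas
having a $\calc$-proof that obeys it is $\Sigma^0_1$-complete:
\begin{enumerate}
\item there is no cut;
\item all cut formulas are subformulas of the conclusion;
\item all cut formulas have degree at most $r$;
\item all cut formulas are $r$-simple;
\item there is no induction, while cuts are arbitrary;
\item all induction formulas are $r$-simple, while cuts are arbitrary.
\end{enumerate}
This remains so if an unrestricted proof of the formula is part of the input.
\end{corollary}
\begin{proof}
Each set is recursively enumerable. By Theorem~\ref{thm:main}, it contains
$F_{r,M}$ iff $M$ halts. Lemma~\ref{lem:short} supplies the unrestricted
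proof.
\end{proof}

By contrast, the formulas provable with at most one cut are all the theorems
of $\ltl$, by Corollary~\ref{cor:onecut}, and so form a decidable set.

\subsection{Speed-up}

Deriving a speed-up from undecidability is a classical argument~\cite{EM}. To
apply it to the \emph{height} of proofs, we must check that large positions
cannot compensate for a small number of inferences.

\begin{lemma}\label{lem:height}
Given $A$, $r$ and $\ell$, it is decidable whether $A$ has a proof of height
at most $\ell$ whose cut formulas are $r$-simple.
\end{lemma}
\begin{proof}
Such a proof has fewer than $2^{\ell+1}$ sequents. A premise has at most one
more formula than its conclusion, so each sequent has at most $\ell+1$
formulas. We modify the proof in three steps, each preserving its correctness,
its end sequent and the restriction on cuts.

First, replace all atoms not occurring in $A$ by one which does. By
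Lemma~\ref{lem:simple}, the formulas now belong to a finite set computable
from $A$ and $r$.

Second, erase every token which is not the eigentoken of any inference. Fewer
than $2^{\ell+1}$ tokens remain, and we rename them injectively into a fixed
list.

Third, let $E$ be the set of first components of the positions in the proof,
and replace each $n\in E$ by $|\{m\in E:m<n\}|$. This map fixes $0$. It
preserves the relations $n=m$, $n\le m$ and $m=n+1$ on $E$, which are the only
numerical conditions imposed by the rules. All numbers are now below
$(\ell+1)2^{\ell+1}$.

It thus suffices to inspect a finite, computable set of trees.
\end{proof}

\begin{theorem}[speed-up]\label{thm:speed}
Let $r\in\NN$, and let $\varphi:\NN\to\NN$ be computable. There is a formula
$F$ such that, in $\calc$:
\begin{enumerate}
\item $F$ has a proof with two cuts of degree $r+1$, whose size is bounded by
a fixed polynomial in $|F|$;
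\item $F$ has a cut-free proof;
\item every proof of $F$ with $r$-simple cut formulas, and in particular every
cut-free proof, has height greater than $\varphi(|F|)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Items 1 and 2 hold for $F_{r,M}$ whenever $M$ halts. Suppose item 3 failed for
all such $M$. By Theorem~\ref{thm:main}, a machine $M$ would then halt iff
$F_{r,M}$ had a proof with $r$-simple cuts and height at most
$\varphi(|F_{r,M}|)$. Lemma~\ref{lem:height} would decide the halting problem.
\end{proof}

\subsection{An axiomatic formulation}

The undecidability can also be stated without positions. Read $\Diamond$ as
$\neg\Box\neg$. Let $\mathsf L$ be the least normal bimodal logic containing
the $\mathsf{S4}$ axioms for $\Box$ and
\[
\nx\neg p\leftrightarrow\neg\nx p,\qquad
\nx\Box p\leftrightarrow\Box\nx p,\qquad
\Box p\to\nx p .
\]
Let $\mathsf{L.2}$ be its extension by $\Diamond\Box p\to\Box\Diamond p$.

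\begin{corollary}
Every logic between $\mathsf L$ and the logic of the frame $\mathcal W$ is
undecidable. This includes $\mathsf L$ and $\mathsf{L.2}$, and the latter
consists exactly of the formulas provable in $\calc$ without IND.
\end{corollary}
\begin{proof}
A normal logic axiomatised by Sahlqvist formulas is complete for the Kripke
frames they define~\cite{BdRV}. Our axioms are equivalent to conjunctions of
such formulas. The first displayed axiom makes the relation for $\nx$ a total
function, the second expresses (F2) and (F3), and the third expresses (F1). So
$\mathsf L$ is the logic of the frames of Definition~\ref{def:frame}. If $M$
halts, then $F_{0,M}\in\mathsf L$ by Lemma~\ref{lem:halt}. Otherwise $F_{0,M}$
is refuted on $\mathcal W$ by Lemma~\ref{lem:clauses}.

Likewise $\mathsf{L.2}$ is complete for the frames in which the points above
any given point form a directed set. Passing to generated subframes, it is the
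logic of directed frames. Propositions~\ref{prop:sound} and~\ref{prop:compl}
give the last claim.
\end{proof}

The logic $\mathsf L$ is one axiom away from a decidable logic in either
direction. Adding the induction axiom gives $\ltl$. Removing $\Box p\to\nx p$
gives the next--interior logic of homeomorphisms of Kremer and
Mints~\cite{KM}.

\section{Adding the past}\label{sec:past}

The calculus $\pcalc$ of~\cite[Section~6]{MMZ} has past operators
$\bullet,\blacksquare,\blacklozenge$. Its positions are triples
$s=\pos{n,S_1,S_2}$, with $n\in\ZZ$ and $S_1,S_2$ finite sets of tokens. For
$m\in\NN$,
\begin{align*}
s\oplus\pos{m,T}&=\pos{n+m,\ S_1\setminus T,\ S_2\cup(T\setminus S_1)},\\
s\ominus\pos{m,T}&=\pos{n-m,\ S_1\cup(T\setminus S_2),\ S_2\setminus T}.
\end{align*}
The temporal rules are those of Figure~\ref{fig:rules}, together with their
mirror images, in which $\ominus$ replaces $\oplus$ and past operators replace
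future ones. The mirror image of IND is called PIND. Formulas are proved at
position $\pos{0,\varnothing,\varnothing}$.

\begin{theorem}
In $\pcalc$, the formula $F_{r,M}$ has a proof with all cuts of degree at most
$r$ iff $M$ halts, and it then has a cut-free proof. Hence cut-free
provability, and provability with cuts of degree at most any fixed $r$, are
$\Sigma^0_1$-complete for $\pcalc$.
\end{theorem}
\begin{proof}
The map $\pos{n,S}\mapsto\pos{n,\varnothing,S}$ embeds $\calc$-proofs into
$\pcalc$, which settles the halting case. Suppose that $M$ does not halt and
that $\Pi$ proves $F$ with cuts of degree at most $r$.

\medskip\noindent\emph{Every induction formula omits a guard.}
The formula of an IND or PIND inference occurs on both sides of its
conclusion. If one of the two occurrences is an ancestor of a cut formula, it
has degree at most $r$. Otherwise the formula occurs both positively and
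negatively in $F$. Now a positive subformula of $F$ containing all guards
either contains $\Box g_1$, or lies inside a clause (C5), contains some
$\neg b_k$, and has main connective $\land$ or $\Diamond$. A negative
subformula never contains $\Box g_1$. It contains some $\neg b_k$ only if it
is a clause (C5), possibly boxed, and then its main connective is $\neg$ or
$\Box$. So no formula containing all guards occurs with both polarities.

\medskip\noindent\emph{The model.}
Extend the model of Section~\ref{sec:model} by a \emph{floor}: a new row,
labelled like the top row, whose points lie below all points. The shift $f$ is
still an automorphism. Interpret the past operators by $f^{-1}$ and the
converse order. Above an old point there are only old points, so $F$ still
fails on the root row.

The claim in the proof of Lemma~\ref{lem:guard} extends to the larger
language, with blocks reaching $\deg(A)$ steps in both directions. For the
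cases $\blacksquare$ and $\blacklozenge$, use the floor in place of the top
row. Thus a nonconstant formula omitting a guard has a block making it true
and a block making it false. Concatenating these in the two orders gives a
drop on the top row, and a drop with respect to $f^{-1}$ on the floor. Hence
$\Ind(A)$ and its mirror image hold everywhere, for every induction formula
$A$ of $\Pi$.

\medskip\noindent\emph{Soundness.}
Let $X$ be the set of tokens of $\Pi$. An assignment is now a monotone map
$\rho$ from $\{-1,0,1\}^X$, ordered coordinatewise, to the model. For
$s=\pos{n,S_1,S_2}$ let $e_s$ be the characteristic function of $S_2$ minus
that of $S_1$, and put $\rho(s)=f^n(\rho(e_s))$. The definitions give
$e_{s\ominus t}\le e_s\le e_{s\oplus t}$. So \eqref{eq:assign} and its mirror
image hold.

For Lemma~\ref{lem:eigen}, suppose $x$ does not occur in $s$ and
$v\ge\rho(s)$. Then $u=f^{-n}(v)\ge\rho(e_s)$. Write $\bar e$ for $e$ with its
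$x$-coordinate set to $0$, and put
\[
\rho'(e)=\begin{cases}
\rho(\bar e)&\text{if }e(x)\le0,\\
u&\text{if }e(x)=1\text{ and }\bar e\le e_s,\\
(\top,0)&\text{otherwise.}
\end{cases}
\]
As before, $\rho'$ is monotone, agrees with $\rho$ on positions not containing
$x$, and satisfies $\rho'(s\oplus x)=v$. For $v\le\rho(s)$, the dual
definition, with a floor point in place of $(\top,0)$, gives
$\rho'(s\ominus x)=v$.

These are all the facts used in the proof of Proposition~\ref{prop:sound}, so
no assignment refutes the end sequent of $\Pi$. But the constant assignment
with value $(\bot,0)$ does, a contradiction.
\end{proof}

\section{Conclusions and Future Work}

In $\calc$ the number of cuts can always be reduced to one. Whether the last
cut can be removed is undecidable, and when it can, the cost has no computable
bound. Allowing cuts of a fixed degree, or cuts on subformulas, changes
neither fact. The reason is that positions form a two-dimensional structure,
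in which machines can be simulated, and the restricted inductions do not force
that structure to behave like linear time.

Our treatment of subformulas is literal. The model of Section~\ref{sec:model}
does not satisfy induction for all \emph{negations} of subformulas: for
$\neg(\vec g\land q_1\land\neg b_k)$ it fails at $(0,\theta_k(1)-1)$. We do
not know whether provability becomes decidable when cuts on negated
subformulas are admitted as well. For $\pcalc$ we have treated cuts of bounded
degree only, and the case of cuts on arbitrary subformulas remains open.

\end{document}
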